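# STABILITY OF COMPLEX ICA THROUGH THE OUTPUT PHASE: SELF-STABILIZING SCORE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In complex independent component analysis (ICA), a noncircular score function lets the update adjust the phase of each output. We ask whether this adjustment can enforce the remaining stability conditions, so that the score need not be matched to the sources. For whitened data and unitary demixing, we show that it can. With the fixed score $\psi(y)=(y^*-1)e^{y}+e^{y^*}$, the separating solution with the best phases is locally asymptotically stable for the averaged update, provided each source has all exponential moments and a nonzero cumulant $\mathrm{cum}(s^*,s,\dots,s)$ of order at least three. The cumulant condition holds for all finite alphabets, all non-Gaussian real sources and all noncircular non-Gaussian generalized Gaussian sources. We also determine all even, nonpolynomial costs of moderate growth whose best-phase solutions always have a positive semidefinite Hessian for symmetric sources. They are generated from one entire function by the Gaussian Stein operator, subject to a sharp condition on its Taylor coefficients. None of them is the negative logarithm of a probability density.

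***Index Terms***— Independent component analysis, Local stability, Noncircular sources, Universal nonlinearity, Complex Hermite polynomials

## 1. INTRODUCTION

ICA recovers independent sources $\mathbf s$ from mixtures $\mathbf x=\mathbf A\mathbf s$ by adapting a matrix $\mathbf W$ in $\mathbf y=\mathbf W\mathbf x$. Maximum likelihood (ML) algorithms use the score function of a source model, and the stability of the separating solution depends on how that model fits the sources [1], [2], [3]. The usual remedy is to switch the score [4] or to learn it from the data [5]. For the real natural gradient algorithm, Mathis and Douglas [6] showed that no fixed nonlinearity with a convergent Taylor series is universal, while one adjustable threshold suffices for symmetric sources.

The complex stability conditions of Li and Adalı [1] fall into two groups. One concerns the complex gain of each output, and the other concerns crosstalk between outputs. Noncircularity adds terms to the second group, and [1] regards it as a handicap. However, when both the score and the source are noncircular, the quantities in that group depend on the output phase, which the update itself selects. This raises our question: *for which scores does the best choice of phase automatically satisfy the crosstalk conditions?*

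The idea that an asymmetric nonlinearity can adapt to a source by rotating the output appears in the work of Novey and Adalı [7]; see also [8]. Stability conditions for general scores, with and without a unitary constraint, are given in [9], and cumulants with unequal numbers of conjugates are used for separation in [10]. The conditions in [1], [7], [9] have to be checked for each score and set of sources. To our knowledge, no fixed score has been shown to meet them through the phase for the classes considered here, and such scores have not been characterized.

In this paper, we construct such scores and find the exact condition under which the construction works (Theorem 1). We then show that the construction is forced for even, nonquadratic costs (Theorem 2), and carry it over to the unconstrained update of [1] with a source-dependent small weight (Theorem 3). All results concern local stability of the averaged update.

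## 2. WIRTINGER DERIVATIVES AND COMPLEX HERMITE POLYNOMIALS

Write $\partial=\partial/\partial y$ and $\bar\partial=\partial/\partial y^*$. For a $C^2$ cost $G:\mathbb C\to\mathbb R$, let
$$\psi=\partial G,\qquad \eta=\partial^2G,\qquad \theta=\partial\bar\partial G .$$
ML corresponds to $G=-\log p$, but we do not require $e^{-G}$ to be integrable. Put $M(r)=\max_{|y|\le r}(|G|+|\psi|+|\eta|+|\theta|)$. Throughout, $G$ has *moderate growth*: $M(r)=O(e^{ar^2})$ for every $a>0$.

A *source* is a complex random variable with zero mean and unit variance. It is *admissible* if $E\{M(R|s|)\}<\infty$ for all $R>0$, and *symmetric* if $s$ and $-s$ have the same law.

Let $g(y)=\pi^{-1}e^{-|y|^2}$. The polynomials $H_{m,n}$ of Itô [11] are defined by
$$e^{ay+by^*-ab}=\sum_{m,n\ge0}H_{m,n}(y)\frac{a^mb^n}{m!\,n!}.$$
They form an orthogonal basis of $L^2(g)$ with squared norms $m!\,n!$. With $\Lambda=\partial\bar\partial-\frac12(y\partial+y^*\bar\partial)$, they satisfy
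$$\partial H_{m,n}=mH_{m-1,n},\qquad \bar\partial H_{m,n}=nH_{m,n-1},\qquad \Lambda H_{m,n}=-\tfrac{m+n}{2}H_{m,n}. \tag{1}$$
By Gaussian integration by parts, the expansions of $\eta$ and $\Lambda G$ are obtained termwise from that of $G$.

A function $F$ has *type* $k$ if $F(e^{it}y)=e^{ikt}F(y)$. Thus $H_{m,n}$ has type $m-n$. We write $G^{(k)}$ for the type-$k$ Fourier component of $G$.

Finally, define
$$\mu_k=E\{H_{k+1,1}(s)\}=E\{s^*s^{k+1}\}-(k+1)E\{s^k\},\qquad k\ge1 .$$
We call $s$ *visible* if some $\mu_k$ is nonzero. All $\mu_k$ vanish for circular sources. They also vanish for every Gaussian source, circular or not, by the complex form of Stein's identity [12].

## 3. COMPLEX ICA WITH FITTED PHASES

Let the sources $s_1,\dots,s_N$ be independent and admissible. Assume that the data are whitened, so that $\mathbf A$ is unitary. We minimize $l(\mathbf W)=\sum_iE\{G(y_i)\}$ over unitary matrices by the gradient flow
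$$\dot{\mathbf W}=E\{\mathbf y\psi^T(\mathbf y)-\psi^*(\mathbf y)\mathbf y^H\}\mathbf W . \tag{2}$$
Adding an affine function or a multiple of $|y|^2$ to $G$ changes $l$ only by a constant.

Up to permutation, the separating solutions are $\mathbf D\mathbf A^{-1}$ with $\mathbf D=\mathrm{diag}(e^{i\phi_1},\dots,e^{i\phi_N})$. At such a point, define
$$\Phi_i(\phi_i)=E\{G(y_i)\},\quad \alpha_i=E\{y_i^2\},\quad \gamma_i=E\{\eta(y_i)\},$$
$$\kappa_i=E\{\Lambda G(y_i)\}=E\{\theta(y_i)\}-\mathrm{Re}\,E\{y_i\psi(y_i)\}.$$

Nearby unitary matrices have the form $e^{\mathbf Z}\mathbf D\mathbf A^{-1}$, with $\mathbf Z$ skew-Hermitian and zero on the diagonal. The second-order Taylor polynomial of $G(y+h)$ is $G+2\mathrm{Re}(\psi h)+\mathrm{Re}(\eta h^2)+\theta|h|^2$. Using independence, the zero means and $(\mathbf Z^2)_{ii}=-\sum_j|z_{ij}|^2$, we obtain
$$l=\sum_i\Phi_i(\phi_i)+\sum_{i<j}\Big[(\kappa_i+\kappa_j)|z_{ij}|^2+\mathrm{Re}\{(\alpha_j\gamma_i+\alpha_i^*\gamma_j^*)z_{ij}^2\}\Big]+o(\|\mathbf Z\|^2), \tag{3}$$
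uniformly in the phases.

Hence a separating solution is stationary with positive semidefinite Hessian if and only if $\Phi_i'=0$ and $\Phi_i''\ge0$ for all $i$, and
$$\kappa_i+\kappa_j\ \ge\ |\alpha_j\gamma_i+\alpha_i^*\gamma_j^*|\qquad(i\ne j). \tag{4}$$
This is a standard condition of the kind found in [3], [9]. We call such a solution *weakly stable*.

A phase is *fitted* if it minimizes $\Phi_i$ globally, and a separating solution is fitted if all its phases are. The cost $G$ is *self-stabilizing* for a class of sources if, for any two admissible sources in the class, every fitted solution is weakly stable.

## 4. SELF-STABILIZING SCORE FUNCTIONS

For $d\in\{1,2\}$, consider the costs
$$G(y)=2\mathrm{Re}\{y^*f(y)-f'(y)\},\qquad f(y)=\sum_{k\in\{d,2d,3d,\dots\}}\frac{b_k\,y^{k+1}}{(k+1)!}, \tag{5}$$
where $f$ is entire and all the displayed $b_k$ are nonzero. The case $d=2$ gives even costs. To state the first theorem, we introduce the formal power series
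$$B(w)=\sum_{n\ge0}B_nw^n=(2-w-w^{-1})\sum_{j\ge1}\rho_jw^j,\qquad \rho_j=\frac{b_{dj+2}}{b_{dj}},$$
and the condition
$$B\text{ is bounded and analytic in }|w|<1,\quad\text{and}\quad |B(w)|\le d+|1-w|^2\ \text{ a.e. on }|w|=1. \tag{6}$$

**Theorem 1** *Let $G$ be given by (5). Consider all admissible sources if $d=1$, and the symmetric ones if $d=2$. Then $G$ is self-stabilizing if and only if (6) holds. More precisely:*

*(a) Suppose (6) holds. At every fitted phase, $\kappa\ge|\gamma|$, with strict inequality for a visible source. If at most one source is not visible, every fitted solution is a local minimum of $l$ and satisfies (4) strictly. If all sources are visible, every fitted solution is an asymptotically stable equilibrium of (2).*

*(b) If (6) fails, there are two sources for which every fitted solution violates (4).*

The proof is a quantitative form of the boundary maximum principle. For these costs, $\Phi$ is the boundary value of a harmonic function on the unit disc. At a boundary minimum, both the value and the outward derivative of that function are negative unless it vanishes identically, and they combine to make $\kappa$ positive.

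The next theorem shows that (5) is forced, even when the phases may be chosen freely. For symmetric sources, only the even part $G_e(y)=\frac12[G(y)+G(-y)]$ enters $l$.

**Theorem 2** *Suppose that every pair of admissible symmetric sources has at least one weakly stable separating solution. Then either $G_e$ is a polynomial of degree at most two, or*
$$G_e(y)=a+b|y|^2+2\mathrm{Re}\{y^*f(y)-f'(y)\},\qquad f(y)=\sum_{j=1}^{J}\frac{b_{2j}\,y^{2j+1}}{(2j+1)!},$$
*where $a,b$ are real, $1\le J\le\infty$, $f$ is entire, and all the displayed $b_{2j}$ are nonzero.*

**Corollary** *(a) An even, nonpolynomial $G$ is self-stabilizing for symmetric sources if and only if, up to a term $a+b|y|^2$, it has the form (5) with $d=2$ and satisfies (6).*

*(b) Let $G$ satisfy the hypothesis of Theorem 2, with $G_e$ not quadratic. Then $e^{-G}$ is not integrable. Moreover, for two symmetric sources that are not visible, the Hessian vanishes at every separating solution.*

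Thus, for symmetric sources, the visibility assumption in Theorem 1 cannot be removed by choosing another nonquadratic self-stabilizing even cost.

The same scores can be used without whitening, in the natural gradient update of [1].

**Theorem 3** *Let $G$ satisfy (5) and (6). Let $\mathbf A$ be invertible, and let all sources be admissible and visible, and also symmetric if $d=2$. Put $\psi_\varepsilon(y)=y^*+\varepsilon\psi(y)$. There is $\varepsilon_0>0$, depending on $G$ and the sources, such that for $0<\varepsilon<\varepsilon_0$ the flow*
$$\dot{\mathbf W}=E\{\mathbf I-\psi_\varepsilon^*(\mathbf y)\mathbf y^H\}\mathbf W \tag{7}$$
*has an asymptotically stable separating equilibrium.*

Only the size of $\varepsilon$ depends on the sources. Its sign is the same for sub-Gaussian and super-Gaussian ones. All proofs are given in Appendix A.

## 5. EXAMPLES

**Exponential scores.** Take $d=1$ and $b_k=\lambda^{k+1}$, with $\lambda\neq0$. Up to terms that do not affect (2),
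$$G(y)=2\mathrm{Re}\{(y^*-\lambda)e^{\lambda y}\}.$$
Here $B(w)=-\lambda^2(1-w)$, so (6) reads $|\lambda|^2x\le1+x^2$ for $0\le x\le2$. Therefore *this cost is self-stabilizing if and only if $|\lambda|^2\le2$.* In the same way, $2\mathrm{Re}\{y^*\sinh\lambda y-\lambda\cosh\lambda y\}$ is self-stabilizing for symmetric sources if and only if $|\lambda|^2\le2\sqrt2$. In both cases, a source is admissible if $E\{e^{R|s|}\}<\infty$ for all $R$.

The choice $\lambda=1$ in the first family gives the score in the abstract. For a real symmetric source, the lowest harmonic of $\Phi$ is then $\frac13\mu_2\cos2\phi$, and $\mu_2$ is the excess kurtosis. This term draws sub-Gaussian sources to the real axis and super-Gaussian sources to the imaginary axis. For $s=\pm1$, the fitted output is real, with $\kappa=\cosh1$ and $\gamma=-1/e$.

**Heavier tails.** Take $d=1$ and $b_k=2^{-k^2}$. Then $\sum_j\rho_j=1/240$, so (6) holds. Since $\log M(r)=O(\log^2r)$, every source with $E\{e^{|s|^a}\}<\infty$ for some $a>0$ is admissible.

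**Visible sources.** Among sources with all moments finite, the following are visible.

1. *Non-Gaussian real sources.* If all $\mu_k$ vanish, then $E\{s^{k+2}\}=(k+1)E\{s^k\}$ for all $k$. These are the Gaussian moments, which determine the law.

2. *Finite alphabets.* If all $\mu_k$ vanish, then $E\{s^*q(s)-q'(s)\}=0$ for every polynomial $q$. Hermite interpolation gives a $q$ with $q=0$ and $q'=1$ on the alphabet, a contradiction.

3. *Noncircular generalized Gaussian sources with shape $c\ne1$,* in the model of [1]. The law is elliptical, so its fourth moments are $\chi$ times those of the Gaussian with the same covariance, where
$$2\chi=\frac{\Gamma(3/c)\Gamma(1/c)}{\Gamma(2/c)^2}=\prod_{n\ge0}\Big(1-\frac1{(cn+2)^2}\Big)^{-1}.$$
The product decreases strictly in $c$ and equals $2$ at $c=1$. Hence $\mu_2=3E\{s^2\}(\chi-1)\ne0$. The exponential score covers $c>1/2$, and the slowly growing score covers every $c>0$.

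More generally, as formal series,
$$\sum_{k\ge1}\frac{\mu_k\zeta^{k+1}}{(k+1)!}=E\{e^{\zeta s}\}\sum_{n\ge2}\mathrm{cum}(s^*,\underbrace{s,\dots,s}_{n})\frac{\zeta^n}{n!}.$$
So $s$ is visible exactly when one of these cumulants is nonzero. In particular, visibility survives adding independent Gaussian noise to a source and renormalizing.

## 6. CONCLUSIONS

The output phase of a complex ICA algorithm can take over the role of score selection. For visible sources with suitable tails, one fixed score makes the fitted separating solution of the unitary update stable. For symmetric sources, we found all even nonpolynomial self-stabilizing costs of moderate growth. These results do not address global convergence, finite-sample behavior, or phases that are only locally optimal, and the odd part of a general self-stabilizing cost remains unclassified.

## A. APPENDIX

We first construct the sources used in the necessity proofs.

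**Lemma** *Let $F_1,\dots,F_L$ be linearly independent continuous functions, each of some type $k\ge0$, and let $t_1,\dots,t_L\in\mathbb C$. Assume that $F_a$ and $t_a$ are real whenever $F_a$ has type $0$. Then there is a real, bounded, compactly supported $h$, containing only the types $\pm k$ that occur, with $\int F_ahg=t_a$ for all $a$.*

*Proof* Choose a centered disc on which the $F_a$ are independent. For each $k$, let $h_k$ be a linear combination of the conjugates of the type-$k$ functions on the disc, and zero outside it. The Gram matrix is invertible, so the coefficients can be chosen to give the required integrals. Put $h=h_0+\sum_{k>0}(h_k+h_k^*)$. All other contributions vanish, because functions of nonzero type have zero integral against $g$. ∎

Suppose that $h$ is orthogonal to $1$, $y$ and $|y|^2$ in $L^2(g)$. For small $\varepsilon$, the function $g(1+\varepsilon h)$ is then the density of an admissible source, which is symmetric if only even types occur. We impose these orthogonality conditions in every use of the Lemma.

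### Proof of Theorem 1

*Convergence.* Put $c_k=b_k/(k+1)!$, so that $G=2\mathrm{Re}\sum_kc_kH_{k+1,1}$. The type-$k$ components of $G$ and $\theta$ are $c_ky^k(|y|^2-k-1)$ and $(k+1)c_ky^k$. Both are bounded by $M(|y|)$, so
$$|c_k|\big(r^{k+2}+(k+1)r^k\big)\le3M(r).$$
Taking $r=2R|s|$ and summing gives
$$\sum_kR^k|c_k|\,E\{|s|^{k+2}+(k+1)|s|^k\}<\infty\qquad\text{for all }R\ge1 .$$
This justifies the termwise expectations below. Since each output is bounded by a constant times $\max_j|s_j|$, locally uniformly in $\mathbf W$, it also shows that $l$ is real analytic.

*Two identities.* Let $\phi_0$ be a fitted phase, and put $a_j=c_{dj}\mu_{dj}e^{idj\phi_0}$. By (1),
$$\partial^2G=\sum_kc_k(k+1)k\,H_{k-1,1}.$$
The polynomials $H_{0,1}=y^*$ and $H_{1,1}=|y|^2-1$ have zero expectation. Also $(k+3)(k+2)c_{k+2}=(b_{k+2}/b_k)c_k$. Hence, at $\phi_0$,
$$\kappa=-\mathrm{Re}\sum_{j\ge1}(dj+2)a_j,\qquad \gamma=\sum_{j\ge1}\rho_ja_j. \tag{8}$$

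For $w=e^{it}$, define
$$u(w)=\Phi(\phi_0+t/d)-\Phi(\phi_0)=2\mathrm{Re}\sum_{j\ge1}a_j(w^j-1)\ \ge0 .$$
This function extends holomorphically to $\mathbb C\setminus\{0\}$ and has at least a double zero at $w=1$. Thus, on the circle,
$$u=|1-w|^2v,\qquad v=\sum_{n\in\mathbb Z}v_nw^n\ge0,$$
where the $v_n$ decay faster than any geometric sequence. Comparing coefficients gives $a_j=2v_j-v_{j-1}-v_{j+1}$. It follows that $\sum_ja_j=v_1-v_0$ and $\sum_jja_j=-v_0$.

Write $\langle\cdot\rangle$ for the mean over the unit circle. Substituting in (8) and summing by parts gives
$$\kappa=\big\langle v\,(d+|1-w|^2)\big\rangle,\qquad \gamma=\sum_{n\ge0}B_nv_n. \tag{9}$$
The second rearrangement is valid if $v$ is a trigonometric polynomial. It is also valid under (6), since then $\rho_j=O(j^2)$.

*Part (a).* Under (6), we have $\gamma=\langle v(w)B(w^*)\rangle$, so (9) gives $|\gamma|\le\kappa$.

If the source is visible, some $a_j$ is nonzero; for $d=2$ we use that the odd $\mu_k$ of a symmetric source vanish. Then $v>0$ except at finitely many points. Equality $|\gamma|=\kappa$ would force
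$$B(w^*)=\zeta\,(d+2-w-w^*)\quad\text{a.e.}$$
for a constant $|\zeta|=1$. This is impossible, because $B(w^*)$ contains no positive power of $w$. Hence $\kappa>|\gamma|$.

Since $|\alpha_i|\le1$,
$$\kappa_i+\kappa_j\ge|\gamma_i|+|\gamma_j|\ge|\alpha_j\gamma_i+\alpha_i^*\gamma_j^*|,$$
and the first inequality is strict if either source is visible. If at most one source is not visible, (3) therefore gives $l\ge\sum_i\Phi_i(\phi_i)+C\|\mathbf Z\|^2$ near the fitted solution, with $C>0$. So the solution is a local minimum.

If all sources are visible, each $\Phi_i$ is analytic and nonconstant, so its minimizers are isolated and the local minimum is strict. A strict local minimum of a real analytic function is asymptotically stable for its gradient flow [13].

*Part (b).* Suppose first that
$$\Big|\sum_{n\ge0}B_nv_n\Big|\le\big\langle v\,(d+|1-w|^2)\big\rangle \tag{10}$$
for every strictly positive trigonometric polynomial $v$. By continuity, (10) also holds for the Fejér kernels $v_n=(1-|n|/L)_+\zeta^n$, $|\zeta|=1$. Thus
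$$\Big|\sum_{0\le n<L}(1-n/L)B_n\zeta^n\Big|\le d+2-2(1-1/L)\,\mathrm{Re}\,\zeta .$$
A series with uniformly bounded Fejér means is the Fourier series of a bounded function, to which the means converge a.e. [14]. This gives (6).

Consequently, if (6) fails, (10) fails for some strictly positive $v$. Let $a_j$, $j\ge1$, be the Fourier coefficients of $|1-w|^2v$. The Lemma gives a source $s_1$, symmetric if $d=2$, with $c_{dj}\mu_{dj}=\varepsilon a_j$ for all $j$. Then
$$\Phi_1(t/d)-\Phi_1(0)=\varepsilon|1-e^{it}|^2v(e^{it}).$$
The fitted phases are therefore the multiples of $2\pi/d$, and (9) gives $|\gamma_1|>\kappa_1$ there.

Let $s_2$ be a real Gaussian source. At every phase, $\kappa_2=\gamma_2=0$ and $|\alpha_2|=1$. Hence (4) fails at every fitted solution. ∎

### Proof of Theorem 2

We may assume that $G$ is even. Write $G=\sum c_{mn}H_{m,n}$, so that $c_{nm}=c_{mn}^*$. All test sources below come from the Lemma and use only even types. We use repeatedly that $\int(\Lambda G)g=0$ and $\int\eta g=2c_{20}$.

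*Step 1: the radial part is quadratic.* Suppose that $\Lambda G^{(0)}$ is independent of $1$ and $|y|^2$. The Lemma gives a circular source with $\kappa<0$, and two copies of it violate (4) at all phases. Therefore, by (1), $c_{nn}=0$ for $n\ge2$. We subtract $G^{(0)}=a+b|y|^2$ from $G$.

*Step 2: each type contains at most one Hermite polynomial.* Let $k>0$ and $G^{(k)}\neq0$. Suppose that $G^{(k)}$ and $\Lambda G^{(k)}$ are independent. Choose a source using only the types $\pm k$ for which both have expectation $\varepsilon$. Then
$$\Phi(\phi)=\kappa(\phi)=2\varepsilon\cos k\phi,$$
so $\kappa<0$ whenever $\Phi'=0$ and $\Phi''\ge0$. Two copies contradict the hypothesis. Thus $G^{(k)}$ is an eigenfunction of $\Lambda$, and by (1) it is a multiple of a single $H_{k+n_k,n_k}$.

Call $(m,n)$ *active* if $c_{mn}\ne0$. From now on, assume that $G$ is not quadratic.

*Step 3: $(2,0)$ is not active.* Otherwise, by Step 2, $G^{(2)}=c_{20}y^2$ and $G^{(k)}\ne0$ for some $k\ge4$. Choose $\phi_0$ with $c_{20}e^{2i\phi_0}<0$. Take a source with density $g(1+\varepsilon^2h+\varepsilon^3h')$, where $h$ has types $\pm2$ and $h'$ has types $\pm k$, such that
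$$E\{s^2\}=\varepsilon^2,\qquad E\{G^{(k)}(s)\}=\varepsilon^3e^{-ik\phi_0}.$$
At phase $\phi$, we have $\alpha=\varepsilon^2e^{2i\phi}$, $\gamma=2c_{20}+O(\varepsilon^2)$, and
$$\Phi=2\mathrm{Re}(c_{20}\alpha)+2\varepsilon^3\cos k(\phi-\phi_0),$$
$$\kappa=-2\mathrm{Re}(c_{20}\alpha)-(k+2n_k)\varepsilon^3\cos k(\phi-\phi_0).$$
For small $\varepsilon$, the only phases with $\Phi'=0$ and $\Phi''\ge0$ are $\phi_0$ and $\phi_0+\pi$. They give the same output law. For two copies, (4) therefore requires $\kappa+\mathrm{Re}(\alpha\gamma)\ge0$. But
$$\kappa+\mathrm{Re}(\alpha\gamma)=-(k+2n_k)\varepsilon^3+O(\varepsilon^4)<0 .$$
Hence $c_{20}=0$. In particular, $\int\eta g=0$, and $G^{(2)}$ is either zero or independent of $y^2$.

*Step 4: if $(m,n)$ is active, $m\ge2$ and $m+n\ge6$, then $(m-2,n)$ is active.* Suppose not, and let $k=|m-2-n|$. The polynomial $H_{m-2,n}$ has degree at least four. It is orthogonal to all quadratic polynomials and to every component of $G$. So the Lemma gives an $h$ of types $\pm k$ with
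$$\int H_{m-2,n}hg=1,\qquad \int y^2hg=0,\qquad \int G^{(k)}hg=0 .$$
For the density $g(1+\varepsilon h)$, we get $\Phi\equiv\kappa\equiv0$, $\alpha=0$ and $\gamma=\varepsilon P(\phi)$, where $P$ is a trigonometric polynomial. It is nonzero, because its coefficient at frequency $m-2-n$ is $m(m-1)c_{mn}$.

Fix $k_0>0$ with $G^{(k_0)}\ne0$. Choose $\phi_0$ so that $P$ has no zero on the set $S=\phi_0+(2\pi/k_0)\mathbb Z$. Take $h'$ of types $\pm k_0$ with
$$\int y^2h'g=0,\qquad \int G^{(k_0)}h'g=-e^{-ik_0\phi_0},$$
and let $s_1$ have density $g(1+\varepsilon h+\varepsilon^2h')$. Then $\Phi_1=-2\varepsilon^2\cos k_0(\phi-\phi_0)$, so a weakly stable solution must have its first phase in $S$. There, $\alpha_1=0$, $\kappa_1=O(\varepsilon^2)$ and $|\gamma_1|\ge C\varepsilon$ with $C>0$.

Let $s_2$ be a fixed source using only the types $\pm2$, with $E\{s_2^2\}\ne0$ and $E\{G^{(2)}(s_2)\}=0$. Then $\kappa_2\equiv0$. Condition (4) becomes $\kappa_1\ge|\alpha_2\gamma_1|$, which fails for small $\varepsilon$. This proves the claim. By conjugation, the claim also holds with the two indices interchanged.

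*Step 5: $(4,0)$ is not active.* Otherwise, choose $\phi_0$ so that $c_{40}e^{4i\phi_0}$ is real. Take the density $g(1+\varepsilon h+\varepsilon^3h')$, where $h$ has types $\pm2$, $h'$ has types $\pm4$, and
$$\int y^2hg=1,\qquad \int G^{(2)}hg=0,\qquad \int G^{(4)}h'g=-e^{-4i\phi_0}.$$
Then $\Phi=-2\varepsilon^3\cos4(\phi-\phi_0)$, $\kappa=O(\varepsilon^3)$ and $\alpha=\varepsilon e^{2i\phi}$. The components of $\eta$ of types $2$ and $-2$ are $12c_{40}y^2$ and $0$. Hence $\gamma=12c_{40}\alpha+O(\varepsilon^3)$.

For two copies, both phases must lie in $\phi_0+(\pi/2)\mathbb Z$, so $c_{40}\alpha_1\alpha_2$ is real. The right side of (4) is then $24|c_{40}|\varepsilon^2+O(\varepsilon^4)$, while the left side is $O(\varepsilon^3)$. This is a contradiction.

*Step 6: conclusion.* Let $(m,n)$ be active with $m>n$. Recall that $m-n$ is even.

Suppose $n\ge2$. Step 4 makes $(m-2,n)$ active, so $m-2\ne n$ by Step 1, and hence $m+n\ge8$. A second application of Step 4 makes $(m-2,n-2)$ active. It has the same type as $(m,n)$, contrary to Step 2.

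Suppose $n=0$. Steps 3 and 4 make $(4,0)$ active, contrary to Step 5.

So every active pair with $m>n$ has the form $(2j+1,1)$. By Step 4, the indices $j$ that occur form an initial segment of the positive integers. Finally, $\sum_j|c_{2j+1,1}|^2(2j+1)!<\infty$. Thus $f(y)=\sum_jc_{2j+1,1}y^{2j+1}$ is entire, and the Hermite series of $G$ converges locally uniformly to $2\mathrm{Re}\{y^*f-f'\}$. ∎

### Proof of the Corollary

Part (a) follows from Theorems 1 and 2.

For part (b), write $G_e=a+b|y|^2+T$. For a symmetric source that is not visible, $\Phi$ is constant and $\kappa=\gamma=0$ by (8). So the Hessian in (3) vanishes.

The function $T$ has zero mean on centered circles, and its type-2 component is $(b_2/6)\,y^2(|y|^2-3)$ with $b_2\ne0$. The mean of $\max(-T,0)$ on $|y|=r$ is therefore at least $Cr^4$ for large $r$, with $C>0$. By Jensen's inequality, the mean of $e^{-T}$ there is at least $e^{Cr^4}-1$. Hence $\int e^{-G}\ge\int e^{-G_e}=\infty$. ∎

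### Proof of Theorem 3

The flow (7) is the natural gradient flow of the real analytic function
$$\sum_iE\{|y_i|^2+\varepsilon G(y_i)\}-\log|\det\mathbf W|^2 .$$
For one source, minimize
$$\ell(z)=|z|^2-\log|z|^2+\varepsilon E\{G(zs)\}$$
over $\frac12\le|z|\le2$. For small $\varepsilon$, $\ell(re^{i\phi})$ has positive second derivative in $r$. Its minimizer in $r$ is analytic in $\phi$ and equals $1+O(\varepsilon)$. The minimum value is $1+\varepsilon\Phi(\phi)+O(\varepsilon^2)$, a nonconstant analytic function of $\phi$. So the minimizers $z_\varepsilon$ of $\ell$ are interior and isolated, and they approach the set of fitted phases on the unit circle as $\varepsilon\to0$.

At $y=z_\varepsilon s$, radial stationarity gives
$$\beta=E\{|y|^2\}=1-\varepsilon\,\mathrm{Re}\,E\{y\psi(y)\}.$$
The expected second derivatives of $|y|^2+\varepsilon G$ are $\delta'=1+\varepsilon E\{\theta(y)\}$ and $\gamma'=\varepsilon\gamma$. By Theorem 1(a) and continuity,
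$$\beta(\delta'-|\gamma'|)=1+\varepsilon(\kappa-|\gamma|)+O(\varepsilon^2)>1 \tag{11}$$
for small $\varepsilon$.

Now write $\mathbf W=(\mathbf I+\mathbf Z)\mathbf D\mathbf A^{-1}$, with $\mathbf D$ diagonal and $\mathbf Z$ zero on the diagonal. At $\mathbf Z=\mathbf 0$, the cost is a constant plus the sum of the functions $\ell$ of the individual gains. The term linear in $\mathbf Z$ vanishes for every $\mathbf D$. As in [1], the quadratic term is the sum over $i<j$ of
$$\beta_j\delta_i'|z_{ij}|^2+\beta_i\delta_j'|z_{ji}|^2+\mathrm{Re}\{\alpha_j\gamma_i'z_{ij}^2+\alpha_i\gamma_j'z_{ji}^2+2z_{ij}z_{ji}\}.$$
Since $|\alpha_i|\le\beta_i$, this is at least
$$\beta_j(\delta_i'-|\gamma_i'|)|z_{ij}|^2+\beta_i(\delta_j'-|\gamma_j'|)|z_{ji}|^2-2|z_{ij}||z_{ji}| .$$
By (11), the first two coefficients are positive and their product exceeds one, so the form is positive definite. The gains $z_\varepsilon$ therefore give a strict local minimum, which is asymptotically stable by [13]. ∎

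## B. REFERENCES

[1] H. Li and T. Adalı, "Stability analysis of complex maximum likelihood ICA using Wirtinger calculus," in *Proc. ICASSP*, 2008.

[2] S.-I. Amari, T. Chen, and A. Cichocki, "Stability analysis of learning algorithms for blind source separation," *Neural Networks*, vol. 10, pp. 1345–1351, 1997.

[3] J.-F. Cardoso and B. H. Laheld, "Equivariant adaptive source separation," *IEEE Trans. Signal Processing*, vol. 44, 1996.

[4] T.-W. Lee, M. Girolami, and T. J. Sejnowski, "Independent component analysis using an extended infomax algorithm for mixed subgaussian and supergaussian sources," *Neural Computation*, vol. 11, 1999.

[5] D. Watts and J. H. Manton, "FastICA with learned scores from the empirical characteristic function," arXiv:2604.22125, 2026.

[6] H. Mathis and S. C. Douglas, "On the existence of universal nonlinearities for blind source separation," *IEEE Trans. Signal Processing*, vol. 50, pp. 1007–1016, 2002.

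[7] M. Novey and T. Adalı, "Complex ICA by negentropy maximization," *IEEE Trans. Neural Networks*, vol. 19, 2008.

[8] T. Adalı, H. Li, M. Novey, and J.-F. Cardoso, "Complex ICA using nonlinear functions," *IEEE Trans. Signal Processing*, vol. 56, 2008.

[9] H. Li and T. Adalı, "Algorithms for complex ML ICA and their stability analysis using Wirtinger calculus," *IEEE Trans. Signal Processing*, vol. 58, 2010.

[10] L. De Lathauwer and B. De Moor, "On the blind separation of non-circular sources," in *Proc. EUSIPCO*, 2002.

[11] K. Itô, "Complex multiple Wiener integral," *Japanese J. Math.*, vol. 22, 1952.

[12] C. Stein, "A bound for the error in the normal approximation to the distribution of a sum of dependent random variables," in *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, vol. 2, 1972.

[13] P.-A. Absil and K. Kurdyka, "On the stable equilibrium points of gradient systems," *Systems & Control Letters*, vol. 55, 2006.

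[14] Y. Katznelson, *An Introduction to Harmonic Analysis*, 3rd ed. Cambridge Univ. Press, 2004.
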